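# Nearly Orthogonal Unit-Norm Features Can Trap Softmax-Attention In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One layer of softmax attention solves in-context regression over $K$ feature prototypes by sending each query to the tokens of its own class. A recent analysis proves that gradient descent finds this solution from zero initialization when unit-norm prototypes have pairwise correlations $O(K^{-2})$. Its example of failure uses unequal norms and a rare class. We determine how far the guarantee extends with uniform queries, exactly balanced prompts, isotropic task covariance and population gradients.

For every large $K$ we construct unit-norm prototypes with correlations $O(K^{-1/2})$ and bounded condition number on which gradient descent permanently routes a small constant fraction of the classes to wrong prototypes. This happens at every step size allowed by the smoothness bound, and it survives small perturbations of the prototypes and the initialization. Conversely, at these step sizes, training converges whenever correlations are at most $c/\sqrt{K\log K}$, or at most $c/\sqrt K$ if the Gram matrix has norm at most $K^{1/4}$. The critical exponent is therefore $1/2$, and no $K$-independent bound on pairwise correlations ensures convergence.

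## 1 Introduction

Transformers can learn a task from examples in the prompt. A basic mechanism for this is retrieval, in which the query attends to similar examples and copies their labels. Huang et al. (2024) proved that gradient descent teaches this mechanism to a softmax layer when the features are orthonormal.

Anonymous (2026), cited below as [GDT], extends the analysis to a general Gram matrix $G$. With uniform queries it proves global convergence for unit-norm prototypes whose correlations are at most $1/(9K^2)$, and shows that its invariant-region argument cannot improve this order. It also constructs a trap in which one prototype is more aligned with another than with itself, which equal norms rule out. Its simulations with unit-norm prototypes converge far outside the proved range, and it leaves a $K$-independent correlation budget open. Two questions follow.

**Q1:** Can training fail when the features are normalized and almost orthogonal, and all classes are equally frequent?

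**Q2:** What is the largest pairwise correlation that guarantees convergence?

We answer them for exactly balanced prompts and isotropic tasks.

- *Normalization does not prevent the loss of classes.* Unit-norm, well-conditioned prototypes with correlations $O(K^{-1/2})$ can make gradient descent lose $\Omega(K)$ classes forever (Theorem 1). The trap occupies an open set of prototypes and initializations (Theorem 2).
- *The example is optimal in its exponent.* The sufficient correlation budget improves from order $K^{-2}$ to order $(K\log K)^{-1/2}$. For $\|G\|\le K^{1/4}$, a class that contains the example, it improves to order $K^{-1/2}$, so the two bounds match up to a constant (Theorem 3).
- *Failure requires inequivalent classes.* Every full-rank transitive geometry converges, whatever its correlations (Proposition 1).

## 2 Problem Setup

**Model.** We use the model of [GDT]. The prototypes are the columns $v_1,\dots,v_K$ of $V$, and $G=V^\top V\succ0$ has columns $g_k$. For unit-norm prototypes, the *coherence* is $\mu=\max_{j\ne k}|G_{jk}|$. The prompt contains every class equally often, and the query class is uniform.

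The trainable matrix $Q$ gives scores $S=V^\top QV$. A class-$k$ query attends to the classes according to $\pi^{(k)}=\operatorname{softmax}(S_{\cdot k})$ and predicts $\langle\pi^{(k)},F\rangle$, where $F\in\mathbb R^K$ lists the labels of a random task. We write $\alpha_k=\pi^{(k)}_k$ and $u_k=1-\alpha_k$. The *gaps* of class $k$ are $d_{k,j}=S_{kk}-S_{jk}$ for $j\ne k$.

**Tasks.** Let $P_\perp=I-\mathbf 1\mathbf 1^\top/K$. We assume isotropic contrast, $\mathbb E[P_\perp FF^\top P_\perp]=\sigma^2P_\perp$, as holds for independent random labels $\pm\sigma$. Half the mean squared prediction error is then

$$\mathcal L=\frac{\sigma^2}{2K}\sum_k\|\pi^{(k)}-e_k\|_2^2 .$$

**Dynamics.** Gradient descent has step $\eta$ and starts at $Q=0$, except in Theorem 2. Put $\tau=\eta\sigma^2/K$, and let $\Delta$ denote the change over one step. Differentiation gives $\Delta Q=\tau VUV^\top$, where, with $\pi=\pi^{(k)}$,

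$$U_{kk}=A_k:=\alpha_k\|\pi-e_k\|_2^2,\qquad U_{jk}=-\pi_j\big(\pi_j+\alpha_k-\|\pi\|_2^2\big)\quad(j\ne k).\tag{1}$$

Each column $U_k$ sums to zero, and we set $B_k=\|U_k\|_1$. From zero initialization,

$$S_t=GW_tG,\qquad W_t=\tau\sum_{t'<t}U^{(t')}.\tag{2}$$

An unmarked matrix norm is the operator norm. We call a step *admissible* if $0<\eta\le1/(6\sigma^2\|G\|^2)$. Our convergence results use one external theorem.

**Fact 1** ([GDT], Theorem 1, specialized)**.** *For $G\succ0$ and an admissible step, $\mathcal L_{t+1}\le\mathcal L_t-\frac\eta2\|\nabla_Q\mathcal L_t\|_F^2$. If $\mathcal L_{t_0}\le\sigma^2/(8K)$, then for all $t\ge t_0$ every $\alpha_k\ge\frac12$ and $\mathcal L_{t+1}\le\mathcal L_t-\eta\lambda_{\min}(G)^2\mathcal L_t^2/(2K)$.*

## 3 A Trap at Coherence $K^{-1/2}$

Whenever $\mu<1$, large multiples of $Q=I$ have arbitrarily small loss, so any failure is one of optimization. Those solutions have scores proportional to $G$. Gradient descent instead starts along $GP_\perp G$, which resembles $G^2$, and many small correlations can add up to a large off-diagonal entry of $G^2$.

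We exploit this with many *drivers*, whose learning pushes each *victim* toward an associated *hub*.

**Construction.** Fix $\beta=2^8$ and $\Lambda=4\beta^2$. For large $K$, let $n$ be the largest power of two with $2n^2\le K$. Choose a nontrivial additive character $\psi:\mathbb F_n\to\{\pm1\}$ and an additive subgroup $\mathcal T\subset\mathbb F_n$ of size $2n/\beta^4$. Define

$$\Xi=\{\lambda(s,1):\lambda\in\mathbb F_n^*,\ s\in\mathcal T\},\qquad N=|\Xi|,\qquad\varphi=\frac N{n^2}=\frac2{\beta^4}\Big(1-\frac1n\Big).$$

For $x\in\mathbb F_n^2$ let $\chi_\xi(x)=\psi(\xi\cdot x)$. Put $\mathcal X=\{\pm\chi_\xi:\xi\in\Xi\}$, and let $\Pi=n^{-2}\sum_{\xi\in\Xi}\chi_\xi\chi_\xi^\top$ be the orthogonal projection onto these characters.

There is one driver for each $x\in\mathcal D=\mathbb F_n^2$. For each $f\in\mathcal X$ there is a hub $h_f$ and a victim $q_f$. The remaining $K-n^2-4N\ge n^2/2$ classes are padding. Define the symmetric matrix $G$ by

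$$G_{\mathcal{DD}}=I+\Lambda(\Pi-\varphi I),\qquad G_{x,h_f}=\frac{\beta f(x)}n,\qquad G_{x,q_f}=\frac{f(x)}n,\tag{3}$$

with all other entries as in the identity matrix.

**Lemma 1** (Geometry)**.** *For large $K$, the matrix $G$ has unit diagonal, coherence at most $2^{20}/\sqrt K$, and eigenvalues in $[\frac13,2^{19}]$. There are at least $2^{-34}K$ victims.*

Each victim is exactly orthogonal to its hub. Nevertheless $(G^2)_{h_fq_f}=\beta$, whereas $(G^2)_{q_fq_f}=2$.

**Theorem 1** (Permanent loss of classes)**.** *For all sufficiently large $K$, in the setting of Section 2 with the Gram matrix (3), every step $0<\eta\le K/(500\sigma^2)$ gives*

$$\pi^{(q_f)}\to e_{h_f}\quad\text{for every }f\in\mathcal X,\qquad\text{and hence}\qquad\liminf_{t\to\infty}\mathcal L_t\ge2^{-34}\sigma^2 .$$

*This range includes every admissible step.*

Appendix B proves both statements. A wrong initial direction is not enough for a trap, because a victim pushes back as its attention on the hub grows. We show that the victim's log-odds on its hub always stay above three times the drivers' log-odds on themselves. Late in training the victim's gradient is therefore $O(u^3)$, where $u$ is the drivers' attention error. The drivers' gradient has order $u^2$, so the victim never recovers.

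The proof uses symmetry to keep the drivers synchronized, but the conclusion does not need exact symmetry.

**Theorem 2** (Stability)**.** *Fix $K$, $G$ and $\eta$ as in Theorem 1, and let $V=G^{1/2}$. There is a neighborhood of $(V,0)$ in $\mathbb R^{K\times K}\times\mathbb R^{K\times K}$ such that, for all prototypes and initializations $(V',Q_0)$ in it, $\pi^{(q_f)}\to e_{h_f}$ for every $f\in\mathcal X$.*

Appendix C proves this by showing that the trajectory enters an open invariant cone. In particular, assuming generic unit-norm prototypes cannot remove the trap.

## 4 Convergence below the Threshold

Lowering the coherence by a constant factor rules out every well-conditioned trap.

**Theorem 3** (Global convergence)**.** *There are absolute constants $c,C,K_0>0$ with the following property. In the setting of Section 2, let $K\ge K_0$, let $G\succ0$ have unit diagonal, and let the step be admissible. Suppose that either*

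*(a) $\mu\le c/\sqrt{K\log K}$, or*

*(b) $\mu\le c/\sqrt K$ and $\|G\|\le K^{1/4}$.*

*Then $\mathcal L_t\to0$. The loss is at most $\sigma^2/(8K)$, and every class has $\alpha_k\ge\frac12$, from time $CK^2/(\eta\sigma^2)$ on in case (a), and from time $CK^{2.08}/(\eta\sigma^2)$ on in case (b).*

The argument, in Appendix D, follows the trajectory from zero and allows negative gaps. This is how it passes the $K^{-2}$ barrier for invariant regions.

Let $\mu_K$ be the supremum of the coherence bounds that ensure $\mathcal L_t\to0$ for every unit-diagonal $G\succ0$ and every admissible step. Define $\mu'_K$ in the same way, restricted to $\|G\|\le K^{1/4}$. Theorems 1 and 3 give the following.

**Corollary 1** (Critical coherence)**.** *For large $K$,*

$$\frac c{\sqrt{K\log K}}\le\mu_K\le\frac{2^{20}}{\sqrt K},\qquad\frac c{\sqrt K}\le\mu'_K\le\frac{2^{20}}{\sqrt K}.$$

Call $G$ *transitive* if it is invariant under a transitive group of permutations of the classes. Theorem 3 of [GDT] treats such matrices under a correlation budget. For convergence alone, that budget can be dropped.

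**Proposition 1** (Transitive geometry)**.** *In the setting of Section 2, $\mathcal L_t\to0$ for every transitive $G\succ0$ and every admissible step.*

The short proof is also in Appendix D.

## 5 Related Work

Our model, the update (1)–(2) and Fact 1 come from [GDT], which is the closest work. We also follow it in using equivariance to synchronize classes and in proving a trap by an invariant comparison of gaps. Its trap has two classes, squared norms $1$ and $10$, and query frequencies in ratio $100:1$. Li et al. (2025) state convergence guarantees for random prompts under pairwise separation of the features. Our prototypes have distances $\sqrt2\pm o(1)$, so separation alone is insufficient in the exactly balanced model.

Cabannes et al. (2024) study the same bilinear scores under cross-entropy. That objective is convex, and interference between linearly independent embeddings is transient. For attention classifiers, Tarzanagh et al. (2023) establish convergence to locally optimal max-margin directions from suitable initializations, and Vasudeva et al. (2024) obtain global results for nearly orthogonal tokens. Appendix C adapts the cone method of Tarzanagh et al. and the comparison of norm growth with alignment in Ji et al. (2020).

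In policy optimization, Lin et al. (2025) give small log-linear softmax examples that fail from chosen initializations. Our example starts at zero and has vanishing coherence. The set $\Xi$ is a small-bias set in the sense of Naor and Naor (1993), and we borrow the word "hub" from Radovanović et al. (2010).

## 6 Conclusion and Limitations

With balanced data and isotropic tasks, the worst-case coherence threshold of this model is $K^{-1/2}$ up to a factor $O(\sqrt{\log K})$. It is determined up to a constant when $\|G\|\le K^{1/4}$. Whether the logarithm is needed for larger $\|G\|$ remains open.

The example is asymptotic. It needs extremely large $K$, its lost fraction is tiny, and the neighborhood in Theorem 2 is not quantified, so it does not conflict with the simulations in [GDT]. It excludes a constant budget on *pairwise* correlations. It does not address the conjecture in [GDT] about bounded absolute row sums, since its largest row sums have order $\sqrt K$. We do not treat random prompt counts or stochastic gradients.

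## References

- Anonymous. A geometry-dependent theory of softmax-attention in-context learning dynamics. Submission to ICLR 2027, 2026.
- V. Cabannes, B. Şimşek, A. Bietti. Learning associative memories with gradient descent. ICML, 2024.
- Y. Huang, Y. Cheng, Y. Liang. In-context convergence of transformers. ICML, 2024.
- Z. Ji, M. Dudík, R. Schapire, M. Telgarsky. Gradient descent follows the regularization path for general losses. COLT, 2020.
- H. Li, L. Duan, Y. Liang. Provable in-context learning of nonlinear regression with transformers. arXiv:2507.20443, 2025.
- M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: the case of multi-armed bandits. arXiv:2505.03155, 2025.
- J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. SIAM J. Comput. 22, 1993.
- M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. JMLR 11, 2010.
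- D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. NeurIPS, 2023.
- B. Vasudeva, P. Deora, C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024.

## A Estimates for One Column

The first two parts of the following lemma are close to Lemma 5 of [GDT]. The third handles a query that prefers a wrong class.

**Lemma 2.** *Fix $k$, and drop the index from $\pi,\alpha,u$.*

*(i) We have $\alpha u^2\le A_k\le2\alpha u^2\le\frac13$ and $B_k\le1$. With $\zeta=\log(\alpha/u)$, also $A_k\ge\frac18\min\{e^\zeta,e^{-2\zeta}\}$.*

*(ii) If all gaps of class $k$ are nonnegative, then $U_{jk}\le0$ for $j\ne k$, and $B_k=2A_k$.*

*(iii) Fix $h\ne k$, and let $p=\pi_h$ and $\rho=\max_{j\ne h}\pi_j$. Then $U_{jk}\le2\rho$ for $j\ne h$, and*

$$B_k\le4\rho+2p(1-p),\qquad B_k\le4\rho-2U_{hk}.$$

*Proof.* (i) Use $u^2\le\|\pi-e_k\|_2^2\le2u^2$ and $\alpha u^2=e^\zeta/(1+e^\zeta)^3$. Moreover, $B_k$ is the mean absolute deviation under $\pi$ of the entries of $e_k-\pi$, which lie in $[-1,1]$.

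(ii) Here $\|\pi\|_2^2\le\max_j\pi_j=\alpha$, so (1) gives the signs.

(iii) We have $U_{kk}\le2\alpha\le2\rho$, and $U_{jk}\le\pi_j$ for $j\ne k$. Since the column sums to zero, $B_k$ is twice the sum of its negative parts. By (1), the indices $j\ne h$ contribute at most $2\rho(1-p)$ to that sum.

The negative part of $U_{hk}$ is at most $p^2(1-p)+p\rho$, which gives the first bound. Since $\|\pi\|_2^2\le p+\rho$, the positive part of $U_{hk}$ is at most $p\rho$. Its negative part is thus also at most $p\rho-U_{hk}$, which gives the second bound. ∎

## B Proofs for the Trap

In this appendix $O(\cdot)$ hides absolute constants, including powers of $\beta$, and applies entrywise to vectors.

### B.1 Proof of Lemma 1

We have $\Pi_{xx}=\varphi$, so the diagonal of $G$ is one. For $w=x+x'\ne0$, summing over $\lambda$ gives

$$\Pi_{xx'}=n^{-2}\big(n\cdot\#\{s\in\mathcal T:sw_1+w_2=0\}-|\mathcal T|\big).$$

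The count is $0$ or $1$, so

$$|\Pi_{xx'}|\le1/n\qquad(x\ne x').\tag{4}$$

Since $K<8n^2$, we get $\mu\le\Lambda/n\le2^{20}/\sqrt K$ and $2N=2^{-30}n(n-1)\ge2^{-34}K$.

Let $\bar f$ be the vector $f/n$, extended by zero outside $\mathcal D$. For $f=\chi_\xi$, the orthonormal vectors $\bar f$, $(e_{h_f}-e_{h_{-f}})/\sqrt2$ and $(e_{q_f}-e_{q_{-f}})/\sqrt2$ span an invariant subspace on which $G$ equals

$$\begin{pmatrix}1+\Lambda-\Lambda\varphi&\sqrt2\beta&\sqrt2\\ \sqrt2\beta&1&0\\ \sqrt2&0&1\end{pmatrix}.$$

As $\Lambda\varphi<\frac13$ and $\frac23\Lambda\ge2\beta^2+2$, a Schur complement shows that this block is at least $\frac13I$. Its norm is at most $1+\Lambda+\sqrt{2\beta^2+2}\le2^{19}$. On the orthogonal complement of all these subspaces, the eigenvalues are $1$ and $1-\Lambda\varphi$. ∎

### B.2 Symmetry and One-Step Estimates

Consider the maps $x\mapsto\lambda(x_1,x_2+sx_1)+w$, with $\lambda\in\mathbb F_n^*$, $s\in\mathcal T$ and $w\in\mathbb F_n^2$. They form a group, which acts on $\mathcal X$ by composition with the inverse and hence on the hubs and victims. The linear maps are transitive on $\{\chi_\xi:\xi\in\Xi\}$, and a translation by $w$ multiplies $\chi_\xi$ by $\chi_\xi(w)$.

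Adjoin all permutations of the padding. The resulting group preserves $G$, and its orbits are the four types of classes. Relabeling commutes with (1)–(2), so $S$, $W$ and $U$ are invariant at all times.

Write $A$ for the common value of $A_x$ over the drivers. Fix $f\in\mathcal X$, abbreviate $h=h_f$ and $q=q_f$, and put

$$y=\beta(e_{h_f}-e_{h_{-f}})+e_{q_f}-e_{q_{-f}},\qquad\epsilon=10^{-4}.$$

**Lemma 3.** *For large $K$, at any time at which all driver and hub gaps are nonnegative:*

*(i) The victim's scores satisfy $\|\Delta S_{\cdot q}/\tau-U_q-Ay\|_\infty\le\epsilon(A+B_q)$.*

*(ii) Every hub gap increases by at least $\frac\tau2(\beta^2A+A_h)$.*

*(iii) Every driver gap $d$ satisfies*

$$31A+3\beta^{-2}A_h-5\beta^{-3}B_q\ \le\ \Delta d/\tau\ \le\ 34A+9\beta^{-2}A_h+5\beta^{-3}B_q.$$

*Proof.* By (3), $g_q=e_q+\bar f$, $g_h=e_h+\beta\bar f$, and

$$G\bar f=y+(1+\Lambda-\Lambda\varphi)\bar f=y+O(1/n).\tag{5}$$

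*Hub and victim columns.* We first compute $U\bar f$ for $f=\pm\chi_\xi$. By translation invariance, its driver part is $\hat U\bar f$, where $\hat U=\sum_{w\in\mathcal D}\chi_\xi(w)U_{w0}$. Invariance under the linear maps makes $\hat U$ independent of $\xi\in\Xi$. Averaging over $\xi$, and using (4) and Lemma 2(ii), gives

$$\hat U=\varphi^{-1}\sum_{w\in\mathcal D}\Pi_{w0}U_{w0}=A+O(A/n).$$

Next, $U_{h_{f'},x}$ depends only on $f'(x)$, as one sees by translating $x$ to $0$ and applying a linear map. Write it as $a+bf'(x)$. Each of the values $a\pm b$ occurs $N$ times in column $x$, so $|b|\le2A/N$. Therefore $(U\bar f)_{h_{f'}}=b\langle f',f\rangle/n$. This vanishes unless $f'=\pm f$, and then it is $O(A/n)$.

The victim coordinates behave in the same way. The padding coordinates vanish, because there $U_{jx}$ does not depend on $x$. Thus $\|U\bar f-\hat U\bar f\|_1=O(A/n)$, and (5) yields $GU\bar f=Ay+O(A/n)$.

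For every class $k$ we also have $\|GU_k-U_k\|_\infty\le\mu B_k$. Since $\Delta S_{\cdot k}=\tau GUg_k$,

$$\frac{\Delta S_{\cdot q}}\tau=U_q+Ay+O\Big(\frac{A+B_q}n\Big),\qquad\frac{\Delta S_{\cdot h}}\tau=U_h+\beta Ay+O\Big(\frac{A+A_h}n\Big).$$

The first formula proves (i). The second proves (ii), because $U_{jh}\le0$ and $y_h-y_j\ge\beta-1$ for $j\ne h$.

*Off-diagonal driver scores.* Let $B=\max\{2A,2A_h,B_q\}$, and let $\tilde U$ be $U$ with its padding columns set to zero. Its absolute column sums are at most $B$. Its absolute row sums are constant on orbits, each of size at least $2N$, so they are at most $KB/(2N)=O(B)$. Schur's test gives $\|\tilde U\|=O(B)$. Hence, for driver $0$,

$$\|GUg_0\|_2=\|G\tilde Ug_0\|_2=O(B).$$

The vector $GUg_0$ is invariant under the scalar maps and the permutations of the padding. Under these, every class other than driver $0$ has an orbit of size at least $n-1$. Consequently

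$$\Delta S_{j0}/\tau=O(B/\sqrt n)\qquad(j\ne0).\tag{6}$$

*Diagonal driver scores.* Let $M=\sum_{x\in\mathcal D}g_xg_x^\top$. By symmetry,

$$n^2\Delta S_{00}/\tau=\sum_{x\in\mathcal D}g_x^\top Ug_x=\sum_k\langle U_k,Me_k\rangle.$$

Here $Me_q=G\bar f$ and $Me_h=\beta G\bar f$, and the padding columns of $M$ vanish. For a driver $x$, (4) and (5) give $Me_x=re_x+O(1/n)$, where $r=1+\Lambda^2\varphi(1-\varphi)\in[32,33]$. Hence

$$\Delta S_{00}/\tau=rA+2\varphi\beta\langle U_h,y\rangle+2\varphi\langle U_q,y\rangle+O(B/n).\tag{7}$$

Lemma 2(ii) gives $(\beta-1)A_h\le\langle U_h,y\rangle\le2\beta A_h$. The second term of (7) thus lies between $3.5\beta^{-2}A_h$ and $8\beta^{-2}A_h$. The third has absolute value at most $4\beta^{-3}B_q$. Subtracting (6) proves (iii) for large $n$. ∎

### B.3 Proof of Theorem 1

Let $\zeta$ be the log-odds of a driver's attention on itself. Let $p=\pi^{(q)}_h$, $\ell=\log\frac p{1-p}$ and $\rho=\max_{j\ne h}\pi^{(q)}_j$. Put $L=\log(K-1)$. The number $\bar d=\zeta+L$ lies between the smallest and largest driver gap.

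At time $t$, let $D$, $Y$ and $Z$ be the sums of $\tau A$, $\tau A_h$ and $\tau B_q$ over all earlier times. We prove three statements by induction.

- **(P1)** $\ell\ge-L$ and $\ell\ge3\zeta$.
- **(P2)** Every driver gap lies in $[30D+3\beta^{-2}Y,\ 35(D+\beta^{-2}Y)]$, and every hub gap is at least $\frac12(\beta^2D+Y)$.
- **(P3)** $\rho\le8A$.

At time zero $\ell=\zeta=-L$, so (P1) holds. Whenever (P2) holds, Lemma 3 applies.

*Step 1: (P1) now, with all three statements at earlier times, implies (P2) and (P3) now.*

Let $\bar S$ be the mean of column $q$. Both $U_q$ and $y$ sum to zero, so summing Lemma 3(i) over time gives

$$|S_{jq}-\bar S-W_{jq}-Dy_j|\le2\epsilon(D+Z)\qquad\text{for all }j.\tag{8}$$

By Jensen's inequality, $\pi^{(q)}_j\le e^{S_{jq}-\bar S}/K$. Since (P1) gives $p\ge1/K$, we get $S_{hq}\ge\bar S$. Then (8) gives $-W_{hq}\le\beta D+2\epsilon(D+Z)$. Summing the last bound of Lemma 2(iii), with (P3) at earlier times,

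$$Z\le32D-2W_{hq}\le(32+2\beta)D+4\epsilon(D+Z).$$

Hence $Z\le3\beta D$. Summing Lemma 3(ii) and (iii) now proves (P2).

For $j\ne h$, Lemma 2(iii) gives $W_{jq}\le16D$, and $y_j\le1$. So (8) gives $S_{jq}-\bar S\le18D\le\bar d$, and therefore $\rho\le e^{\bar d}/K\le e^\zeta$. If $\zeta\le0$, Lemma 2(i) gives (P3). If $\zeta>0$, then $\rho\le1-p\le e^{-\ell}\le e^{-3\zeta}\le8A$.

*Step 2: all three statements now imply (P1) at the next time.*

The increment $\Delta\zeta$ lies between the extreme increments of the driver gaps. Likewise $\Delta\ell$ lies between the extreme increments of $S_{hq}-S_{jq}$ over $j\ne h$. Lemmas 2(i) and 3 give $|\Delta\ell|\le173\tau$ and $|\Delta\zeta|\le12\tau$. Since $\tau\le1/500$, an inequality of (P1) with slack at least $\frac12$ survives the step.

Suppose that one of the two has slack less than $\frac12$. If $\zeta\ge0$, then $p(1-p)\le e^{-\ell}\le8A$. If $\zeta<0$, then $\max\{-L,3\zeta\}\le\zeta$, so $p(1-p)\le e^\ell\le e^{\zeta+1/2}\le14A$. In both cases Lemma 2(iii) gives $B_q\le60A$. By Lemma 3(i),

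$$\Delta\ell/\tau\ge(\beta-1)A-B_q-2\epsilon(A+B_q)\ge194A.\tag{9}$$

This preserves $\ell\ge-L$.

It remains to treat the case $\ell<3\zeta+\frac12$. Here $3\zeta>-L-\frac12$, so $\bar d\ge L/2$. By (P2), every hub gap is at least $\beta^2\bar d/70\ge4\bar d$. Lemma 2(i) then gives

$$A_h\le2e^{2L-8\bar d}\le2e^{-4\bar d},\qquad A\ge\tfrac18e^{-2\bar d}.$$

Thus $A_h\le A$ for large $K$, and Lemma 3(iii) yields $\Delta\zeta/\tau\le35A$. By (9), $\ell-3\zeta$ increases. This completes the induction.

*Conclusion.* If $D+Y$ stayed bounded, (P2) would keep $\zeta$ bounded. Then $A$ would be bounded away from zero, forcing $D\to\infty$. So $D+Y\to\infty$, and (P2) gives $\zeta\to\infty$. By (P1), $p\to1$. Each of the $2N$ victims therefore has $\|\pi^{(q)}-e_q\|_2^2\to2$, and $\liminf_t\mathcal L_t\ge2N\sigma^2/K$. ∎

## C Proof of Theorem 2

Here $K$ is fixed, the prototypes have norms at most $2$, and $C_K$ denotes constants depending only on $K$. Define

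$$m(Q)=\min_{k\text{ not a victim}}\ \min_{j\ne k}d_{k,j},\qquad\kappa(Q)=\min_{f\in\mathcal X}\ \min_{j\ne h_f}(S_{h_fq_f}-S_{jq_f}).$$

Both functions are concave and positively homogeneous in $Q$, and jointly continuous in $Q$ and the prototypes.

For prototypes near $V$ we have $m(I)>0$. Strict convexity of the Frobenius unit ball then gives a unique maximizer $\hat Q$ of $m$ on that ball. It has norm one and value $\gamma>0$. By uniqueness and compactness, $\hat Q$ and $\gamma$ depend continuously on the prototypes.

*One step.* Suppose $Q\ne0$ and $m=m(Q)\ge0$. For a non-victim $k$ and $j\ne k$, put $\omega_{jk}=-U_{jk}\ge0$, and let $\omega$ be the sum of these weights. Then

$$\Delta Q=\tau\sum_{j,k}\omega_{jk}(v_k-v_j)v_k^\top+\tau\mathcal E,$$

where $\mathcal E$ is the contribution of the victims.

A pair attaining $m$ gives $\omega\ge A_k\ge\alpha_k(\pi^{(k)}_j)^2\ge K^{-3}e^{-2m}$. By (1), $\omega_{jk}\le2\pi^{(k)}_ju_k\le2Ke^{-d_{k,j}-m}$. Since $xe^{-x}\le\frac12$, it follows that

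$$\sum\omega_{jk}d_{k,j}\le\omega(m+K^6)\le\omega(\gamma\|Q\|_F+K^6).$$

Lemma 2(iii) bounds $B_q$ by $6Ke^{-\kappa(Q)}$ for each victim. Hence

$$\nu:=\|\mathcal E\|_F/\omega\le C_Ke^{2m(Q)-\kappa(Q)}.\tag{10}$$

Use $\Delta\|Q\|_F\le(\langle Q,\Delta Q\rangle+\frac12\|\Delta Q\|_F^2)/\|Q\|_F$ and $\tau\omega\le K$. When $\nu\le1$, we obtain

$$\Delta\langle Q,\hat Q\rangle\ge\tau\omega(\gamma-\nu),\qquad\Delta\|Q\|_F\le\tau\omega\Big(\gamma+\nu+\frac{C_K}{\|Q\|_F}\Big).\tag{11}$$

*The unperturbed trajectory.* Driver and hub gaps are nonnegative by (P2). A padding column moves by $\tau GU_k$, so by induction each of its gaps increases by at least $\tau(1-4\mu)A_k$ per step. Thus $m(Q_t)\ge0$ for all $t$.

By (P1), $\kappa(Q_t)\ge\ell\ge3\zeta$, while $m(Q_t)\le\zeta+L$. Since $\zeta\to\infty$, we have $\nu\to0$ and $\|Q_t\|_F\to\infty$. Summing (11) shows first that $\sum_t\omega=\infty$, and then that $Q_t/\|Q_t\|_F\to\hat Q$. Passing to the limit in $\kappa\ge3(m-L)$ gives

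$$\kappa(\hat Q)-2m(\hat Q)\ge\gamma>0.$$

*An invariant cone.* By continuity there are $a,\delta>0$ such that, for all prototypes near $V$, each with its own $\hat Q$,

$$\|Q\|_F<(1+\delta)\langle Q,\hat Q\rangle\quad\Longrightarrow\quad m(Q)\ge0\ \text{ and }\ \kappa(Q)-2m(Q)\ge a\|Q\|_F.$$

Let $\mathcal C$ be the part of this cone on which $\langle Q,\hat Q\rangle>R$. For $R$ large, uniformly over nearby prototypes, (10) and (11) give on $\mathcal C$

$$\Delta\|Q\|_F\le(1+\delta)\,\Delta\langle Q,\hat Q\rangle,\qquad\Delta\langle Q,\hat Q\rangle\ge\tfrac12\tau\gamma K^{-3}e^{-2\gamma\|Q\|_F}.$$

So $\mathcal C$ is forward invariant. Every trajectory in it has $\|Q_t\|_F\to\infty$, and hence $\kappa(Q_t)\to\infty$.

The unperturbed trajectory enters $\mathcal C$ at a finite time. That iterate is continuous in $(V',Q_0)$, and $\mathcal C$ is defined by strict inequalities. All nearby trajectories therefore enter their own cones by the same time. ∎

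## D Proofs for Convergence

### D.1 Proof of Theorem 3

Write $E=G-I$, $D_k=W_{kk}\ge0$ and $X=S-\operatorname{diag}(D_1,\dots,D_K)$. Let $\theta=1$ in case (a) and $\theta=\frac1{100}\log K$ in case (b). Set

$$C_0=14e^6,\qquad c^2=\frac1{200C_0},\qquad T=\lceil50e^{8\theta}K/\tau\rceil.$$

Admissibility gives $\tau\le\frac16$. We claim that, for large $K$ and all $t\le T$,

$$\max_{j,k}|X_{jk}|\le\theta,\qquad\|W\|\le C_0\log K.\tag{12}$$

This holds at time zero. Assume it through time $t<T$. We prove it at time $t+1$.

*Diagonal of $W$.* Let $R_k=(K-1)e^{-D_k}$. Under (12), $u_k/\alpha_k$ lies between $e^{-2\theta}R_k$ and $e^{2\theta}R_k$. Hence $\alpha_k\ge e^{-2\theta}/K$, and Lemma 2(i) gives

$$\tfrac18e^{-4\theta}\min\{R_k^{-1},R_k^2\}\le A_k\le2e^{4\theta}R_k^2.\tag{13}$$

Since $\Delta D_k=\tau A_k\le\frac16$, we get $\Delta e^{2D_k}\le3\tau A_ke^{2D_k}\le6\tau e^{4\theta}K^2$. At time $t+1$, therefore, $e^{2D_k}\le1+306e^{12\theta}K^3\le K^4$. That is, $D_k\le2\log K$.

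*Off-diagonal entries of $W$.* Fix $k$, and let $b_j=\pi^{(k)}_j/u_k$ for $j\ne k$. Then $A_k=\alpha_ku_k^2(1+\|b\|_2^2)$, and (1) becomes

$$U_{jk}=-A_kb_j-u_k^2b_j\big(b_j-\|b\|_2^2\big).\tag{14}$$

Under (12), $b_j\le e^{2\theta}/(K-1)$ and $u_k^2b_j\le A_kb_j/\alpha_k\le2e^{4\theta}A_k$. So $|U_{jk}|\le6e^{6\theta}A_k/K$. Summing over time gives, at time $t+1$,

$$|W_{jk}|\le12e^{6\theta}\frac{\log K}K\qquad(j\ne k).\tag{15}$$

All absolute row and column sums of $W$ are thus at most $14e^{6\theta}\log K$.

*Operator norm.* In case (a), Schur's test already gives $\|W\|\le C_0\log K$.

In case (b), let $\delta_j=b_j-1/(K-1)$. The vector $b$ is the softmax of the off-diagonal scores in column $k$. On the segment from zero to those scores, the softmax Jacobian has norm at most $e^{2\theta}/(K-1)$. Since $\|g_k\|_2\le2$, through time $t$ we have

$$\|\delta\|_2\le\frac{e^{2\theta}}{K-1}\|G\|\,\|W\|\,\|g_k\|_2\le K^{-0.7}.$$

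Now $b_j-\|b\|_2^2=\delta_j-\|\delta\|_2^2$. By (14), the vector $\big(U_{jk}+A_k/(K-1)\big)_{j\ne k}$ has Euclidean norm at most

$$A_k\|\delta\|_2+2e^{4\theta}A_k\big(\|\delta\|_2+\sqrt K\|\delta\|_2^2\big)\le A_k/\sqrt K.$$

At time $t+1$, the matrix $W$ is therefore a sum of three parts: its diagonal, the matrix with off-diagonal entries $-D_k/(K-1)$, and a remainder whose $k$th column has norm at most $D_k/\sqrt K$. Each part has operator norm at most $\max_kD_k$, by Schur's test for the second and the Frobenius norm for the third. Hence $\|W\|\le6\log K$.

*Closing the induction.* We have $X=(W-\operatorname{diag}W)+EW+WE+EWE$. By (15) and the row and column sums, the first three terms are entrywise

$$O\big((K^{-1}+\mu)e^{6\theta}\log K\big)=o(1).$$

By Cauchy–Schwarz, the last term is entrywise at most $K\mu^2\|W\|\le C_0K\mu^2\log K\le\theta/2$ in both cases. This proves (12).

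*Reaching small loss.* Let $\Psi_k=\frac12R_k^{-2}-R_k$. Its derivative in $D_k$ is $R_k^{-2}+R_k$, which over one step stays above $e^{-1/6}$ times its starting value. By (13), $\Delta\Psi_k\ge\tau e^{-4\theta}/10$.

Initially $\Psi_k\ge-K$, so $\Psi_k\ge4e^{4\theta}K$ at time $T$. At that time

$$\|\pi^{(k)}-e_k\|_2^2\le2e^{4\theta}R_k^2\le\frac1{4K}\quad\text{for every }k,$$

and hence $\mathcal L_T\le\sigma^2/(8K)$. Fact 1 gives the remaining conclusions, and $T\le51e^{8\theta}K^2/(\eta\sigma^2)$ gives the stated times. ∎

### D.2 Proof of Proposition 1

By equivariance, all classes have the same value of $\|\pi^{(k)}-e_k\|_2^2$, namely $2\mathcal L/\sigma^2$. By Fact 1 this value never exceeds its initial value $1-1/K$. It is also at least $1-2\alpha_k+1/K$, because $\|\pi^{(k)}\|_2^2\ge1/K$. Hence $\alpha_k\ge1/K$ at all times, and

$$\|\nabla_Q\mathcal L\|_F\ge\lambda_{\min}(G)\frac{\sigma^2}KA_k\ge\frac{2\lambda_{\min}(G)}{K^2}\mathcal L.$$

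The descent inequality in Fact 1 now gives $\sum_t\mathcal L_t^2<\infty$, so $\mathcal L_t\to0$. ∎
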